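\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dis}{\mathrm{dis}}

\begin{document}

\title{Coalition Limits of Distributed Actor--Critic Learning with Wide Two-Layer Critics: A Sharp Communication Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what distributed neural actor--critic learning converges to when the output weights of the critics are trained without projection. We consider finite networked multi-agent problems with private rewards and independent on-policy samples. The critics are sufficiently wide two-layer ReLU networks with truncated outputs, each feature vector is linearly separable from the others, and parameters are averaged over a time-varying network. Let the critic step size be of order $t^{-\tau}$, $1/2\le\tau<1$, and let each link be used regularly, about $T^{\kappa}$ times in $T$ steps, with its own exponent $\kappa\ne2(1-\tau)$. The links with $\kappa>2(1-\tau)$ divide the agents into coalitions, and the other links have no effect on the limit. Every critic converges, in time-averaged mean square and with no width-dependent error, to the temporal difference fixed point of its own coalition's average reward. The critics can separate in this way even while the parameters of all agents reach consensus. We then add slower tabular actors with an exploration floor, for features that identify the state and the local action. Any limit of the policies is an equilibrium of the game defined by the coalition rewards, and the time-averaged equilibrium gap vanishes if this game has a potential. With one coalition and additive $Q$-functions, the algorithm reaches the global optimum of the policy class in time average. In a public goods problem, lowering $\kappa$ across the threshold moves the limit from the best joint policy to the worst.
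\end{abstract}

\section{Introduction}
In networked multi-agent reinforcement learning (NMARL), several agents control a common Markov process. Each agent sees only its own reward, and the goal is to maximize the average of their returns~\cite{Zhang18}. In the standard algorithm, every agent runs temporal difference (TD) learning on its private reward and averages its critic parameters with those of its neighbors. Averaging is the only route by which the reward of one agent reaches another, so cooperation rests entirely on this step.

For linear critics the step is well understood. All critics converge to the TD fixed point of the team reward~\cite{Zhang18,Doan19}. Communication may also be infrequent, since the disagreement scales with the step size times the number of local steps between rounds~\cite{Hairi24}.

Dai, Mo, Yu and Ren~\cite{Dai25} extended the scheme to two-layer ReLU critics over time-varying directed networks, building on the single-agent analyses in~\cite{Cai19,Wang20}. They bound the optimality gap up to width-dependent terms, under realizability assumptions on the $Q$-functions and on a density ratio. Deeper critics are treated in~\cite{Zhang25}. Both works freeze the output weights and confine the trained weights to a ball. A critic is then Lipschitz in its parameters, so agreement of the parameters forces agreement of the values. In practice the output weights are trained as well, and this argument is no longer available.

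Work on federated learning suggests that the outcome may then change. Lim, Kim and Moon~\cite{Lim25} show by a short-time expansion that averaging on heterogeneous data is biased toward larger differences between local gradients. Progressive sharpening is observed experimentally in~\cite{Khandelwal26}, and groups of personalized models are obtained from symmetries of the data and the graph in~\cite{Xu26}. To our knowledge, no earlier work identifies the long-run limit of the critics once the output layer is trained, or says which objective the actors end up optimizing.

\begin{table}[h]
\centering
\caption{Guarantees for critics that average their parameters}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
References & Critic & Trained layers & Limit of the critics\\
\hline\hline
\cite{Zhang18,Doan19} & Linear & -- & Team fixed point\\
\cite{Dai25,Zhang25} & Neural & Hidden only & Team value, up to an approximation error\\
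This paper & Neural, two layers & Both & Coalition fixed points, exactly (in time average)\\
\hline
\end{tabular}
\end{table}

We answer both questions for the critic of~\cite{Dai25} with its output weights unfrozen (Table~\ref{tab}). The results concern finite problems, independent on-policy samples, truncated critic outputs, and critic step sizes of order $t^{-\tau}$ with $1/2\le\tau<1$. Each feature vector must be linearly separable from the others. The width is fixed, but it must exceed a threshold that can be exponential in the number of feature vectors. The contributions are as follows.

(1) We identify the limit of the critics (Theorem~\ref{thm:critic}). Suppose that the agents split into coalitions, that each coalition is connected by regularly used links at a rate above $T^{2(1-\tau)}$, and that the rate between coalitions is below this, in both cases by a power of $T$. Then each critic converges in time average to the TD fixed point of its coalition's average reward. This holds for arbitrary rewards and for slowly changing policies, and it needs no realizability assumption.

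(2) We show that consensus of the parameters does not certify cooperation (Corollary~\ref{cor:uniform}). If the whole network communicates $T^\kappa$ times in $T$ steps and $\frac32(1-\tau)<\kappa<2(1-\tau)$, then all parameters reach consensus, yet every critic converges to its own agent's private fixed point. With frozen output weights, $\kappa>1-\tau$ already makes the critics agree. Training the output layer therefore squares the number of rounds that this algorithm needs for agreement.

(3) We analyze the closed loop with tabular actors that keep an exploration floor, when the features identify the state and the local action (Theorem~\ref{thm:actor}). Every limit of the policies is an equilibrium of the game between the coalitions. If that game has a potential, the equilibrium gap vanishes in time average. With one coalition and additive $Q$-functions this gives global optimality over the policy class (Corollary~\ref{cor:global}). Below the threshold, the same algorithm can converge to the global minimum.

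The main new ingredient is Lemma~\ref{lem:balance}, which shows that averaging can carry only a limited amount of TD error between agents. Its proof starts from two known observations: gradient flow conserves the imbalance between adjacent layers~\cite{Du18}, and a product of two weights evolves multiplicatively in sum and difference coordinates~\cite{Amid20}. In these coordinates, averaging resembles the sharing step of~\cite{Herbster98}. We also use the homogeneity identity applied to TD learning in~\cite{Brandfonbrener20}. Given Theorem~\ref{thm:critic}, the actor analysis follows standard lines~\cite{Davis19,Leonardos22}.

Section~\ref{sec:pre} fixes notation and the network model. Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:critic} and~\ref{sec:actor} analyze the critic step and the overall algorithm. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

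\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto a closed convex set $X$, and $[y]_R=\max\{-R,\min\{y,R\}\}$. The letter $C$ denotes constants that may depend on the problem, the network, the initial weights and the parameters of the algorithm, but not on time or on the sample path. Expectations are conditional on the initial weights.

A sequence $(x_t)$ of nonnegative random variables is \emph{negligible} if
\[
\frac1T\sum_{t<T}\E x_t=O(T^{-\epsilon})\quad\text{for some }\epsilon>0 .
\]

\begin{fact}\label{fact}
Let $0\le u<1$. A nonnegative sequence $(x_t)$ is negligible if and only if $\sum_{t<T}(t+1)^{-u}\E x_t=O(T^{1-u-\epsilon})$ for some $\epsilon>0$. In that case $(\sqrt{x_t})$ is negligible, and $\sum_{t<T}(t+1)^{-u}x_t=o(T^{1-u})$ almost surely.
\end{fact}

The first claim follows by summing over dyadic blocks, and the second by the Cauchy--Schwarz inequality. For the third, the series $\sum_n2^{-n(1-u)}\sum_{t<2^n}(t+1)^{-u}x_t$ has finite expectation, so its terms tend to zero.

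\subsection{Network}
Let $\mathcal N=\{1,\dots,N\}$. At step $t$, agent $i$ gives the deterministic weight $A_{ik}(t)$ to agent $k$. The edge from $k$ to $i\ne k$ is \emph{active} if $A_{ik}(t)>0$. A step without communication has $A(t)=I$.

\begin{assumption}\label{as:weights}
Every $A(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least a constant $\lambda\in(0,1/2]$.
\end{assumption}

\begin{definition}
Let $0<\kappa\le1$. A set $G\subseteq\mathcal N$ is \emph{$\kappa$-connected} if there is a $D$ such that, for every $t\ge1$, the edges inside $G$ that are active at some step in $[t,t+Dt^{1-\kappa}]$ form a strongly connected graph on $G$.
\end{definition}

The uniform strong connectivity assumed in~\cite{Dai25} says that $\mathcal N$ is $1$-connected. An event occurs \emph{at rate $\kappa$} if it occurs exactly at the steps $t$ with $\lfloor(t+1)^\kappa\rfloor>\lfloor t^\kappa\rfloor$. It then occurs $\lfloor T^\kappa\rfloor$ times before step $T$. For $t\ge1$ we have
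\begin{equation}\label{eq:rate}
(t+Dt^{1-\kappa})^\kappa-t^\kappa\ge\kappa D(1+D)^{\kappa-1},
\end{equation}
so every window in the definition contains any prescribed number of occurrences once $D$ is large.

\section{NMARL problem}\label{sec:problem}
\subsection{Description of NMARL problem}
The state space $\mathcal S$ and the action spaces $\mathcal A_i$ are finite. Write $a=(a_1,\dots,a_N)$ and $z=(s,a)$, and let $\mathcal Z$ be the set of such pairs. The transition kernel is $\mathcal P(s'|z)$, the initial distribution is $\zeta$, and the discount factor is $\gamma\in(0,1)$. All agents observe $z$, but only agent $i$ observes $r_i(z)$.

Fix $0<\mu<1/\max_i|\mathcal A_i|$. Let $\Pi_i$ be the set of local policies with $\pi_i(a_i|s)\ge\mu$ for all $s,a_i$. The agents act independently, and $\Pi=\prod_i\Pi_i$.

\begin{assumption}\label{as:problem}
The rewards satisfy $|r_i|\le R_0$, and the chain on $\mathcal S$ is irreducible under uniformly random actions.
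\end{assumption}

For $\pi\in\Pi$, let $\varsigma_\pi$ be the stationary distribution on $\mathcal Z$, and let $\nu_\pi(s)=(1-\gamma)\sum_t\gamma^t\mathbb P(s_t=s)$ be the visitation measure. Both are positive and smooth in $\pi$. By compactness they are bounded below on $\Pi$ by positive constants $\varsigma_{\min}$ and $\nu_{\min}$.

For a nonempty $G\subseteq\mathcal N$, put $r_G=|G|^{-1}\sum_{i\in G}r_i$ and
\[
Q_G^\pi(z)=(1-\gamma)\E_\pi\Big[\sum_{t\ge0}\gamma^tr_G(z_t)\,\Big|\,z_0=z\Big],\qquad
J_G(\pi)=\E_{s\sim\zeta,\,a\sim\pi(\cdot|s)}Q_G^\pi(s,a).
\]
The team objective is $J=J_{\mathcal N}$.

\subsection{Policy gradient in NMARL problem}
The performance difference identity~\cite{Kakade02} reads
\begin{equation}\label{eq:pdl}
(1-\gamma)\big(J_G(\pi')-J_G(\pi)\big)=\sum_s\nu_{\pi'}(s)\big(\E_{\pi'}[Q_G^\pi\,|\,s]-\E_\pi[Q_G^\pi\,|\,s]\big).
\end{equation}
Hence the vector
\begin{equation}\label{eq:grad}
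g_i^G(\pi)(s,a_i)=\nu_\pi(s)\,\E_\pi[Q_G^\pi\,|\,s,a_i]
\end{equation}
is $1-\gamma$ times the gradient of $J_G$ with respect to $\pi_i$, along feasible directions. It is Lipschitz on $\Pi$.

\section{Distributed neural policy gradient algorithm}\label{sec:alg}
\subsection{Expression for the approximate $Q$-function}
We use the network of~\cite{Dai25}, which has $N$ blocks of $m$ neurons:
\begin{equation}\label{eq:net}
\widehat Q(z;b,W)=c\sum_{j=1}^N\sum_{l=1}^m b_{jl}\,\mathrm{ReLU}\big(W_{jl}^\top\phi_j(z)\big),\qquad c=(mN)^{-p}.
\end{equation}
Here $p>0$, and each $\phi_j(z)\in\mathbb R^d$ is a unit vector. In~\cite{Dai25}, $\phi_j$ depends only on $(s,a_j)$; we allow any dependence on $z$. The hidden weights are kept in the set
\[
S_B=\{W:\ \|W_j-W_j(0)\|\le\rho\text{ for every block }j\},\qquad\rho=B/\sqrt N ,
\]
where $0<B\le\infty$.

Let $\mathcal X_j=\phi_j(\mathcal Z)$, and let $\mathcal F$ be the linear span of the indicators $\chi_{j,x}(z)=\mathbf 1\{\phi_j(z)=x\}$, $x\in\mathcal X_j$. Every function~\eqref{eq:net} lies in $\mathcal F$. Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product of $L^2(\varsigma_\pi)$, let $\mathcal P_\pi$ be the transition operator on $\mathcal Z$, and put $M_\pi=I-\gamma\mathcal P_\pi$. The \emph{TD fixed point} of $G$ is the function $q_G^\pi\in\mathcal F$ with
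\begin{equation}\label{eq:fixed}
\langle h,\,M_\pi q_G^\pi-(1-\gamma)r_G\rangle_\pi=0\qquad\text{for all }h\in\mathcal F .
\end{equation}
We write $q_i^\pi$ when $G=\{i\}$.

\begin{lemma}\label{lem:fixed}
Suppose Assumption~\ref{as:problem} holds.

(i) For every function $h$ on $\mathcal Z$, $\langle h,M_\pi h\rangle_\pi\ge(1-\gamma)\|h\|_\pi^2$. The fixed point is unique, is Lipschitz in $\pi$, and satisfies $q_G^\pi=|G|^{-1}\sum_{i\in G}q_i^\pi$ and $\|q_G^\pi\|_\infty\le R_0/\sqrt{\varsigma_{\min}}$. It equals $Q_G^\pi$ whenever $Q_G^\pi\in\mathcal F$.

(ii) If $\phi_j(z)$ determines $(s,a_j)$, then $\E_\pi[q_G^\pi\,|\,s,a_j]=\E_\pi[Q_G^\pi\,|\,s,a_j]$.
\end{lemma}

Part (i) is classical~\cite{Tsitsiklis97}, and part (ii) is close to the analysis of linear value factorization in~\cite{Wang21}. By (ii), the fixed point gives the exact gradient~\eqref{eq:grad} even if $Q_G^\pi\notin\mathcal F$.

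\subsection{The algorithm}
All agents start from the same weights $(b(0),W(0))$, with $b_{jl}(0)\in\{-1,1\}$. Agent $i$ holds the critic $f_{i,t}=\widehat Q(\cdot\,;b_i(t),W_i(t))$ and uses its truncation $\bar f_{i,t}=[f_{i,t}]_R$. Let $\mathscr H_t$ be the history before step $t$. It determines the current policy $\pi_t$.

\textbf{Distributed critic step}: Given $\mathscr H_t$, draw $z_t\sim\varsigma_{\pi_t}$ and $z_t'\sim\mathcal P_{\pi_t}(\cdot|z_t)$. Each agent computes
\begin{subequations}\label{eq:critic}
\begin{align}
\delta_{i,t}&=\bar f_{i,t}(z_t)-(1-\gamma)r_i(z_t)-\gamma\bar f_{i,t}(z_t'),\\
W_i(t+1)&=P_{S_B}\Big(\sum_kA_{ik}(t)W_k(t)-\eta_t\delta_{i,t}\nabla_W\widehat Q\big(z_t;b_i(t),W_i(t)\big)\Big),\\
b_i(t+1)&=\sum_kA_{ik}(t)b_k(t)-\eta_t\delta_{i,t}\nabla_b\widehat Q\big(z_t;b_i(t),W_i(t)\big),\label{eq:b}
\end{align}
\end{subequations}
with the convention $\mathrm{ReLU}'(0)=0$. This is the critic step of~\cite{Dai25} with two changes. The output weights are trained by~\eqref{eq:b}, and the values in the TD error are truncated.

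\textbf{Decentralized actor step}: Given $\mathscr H_t$, draw $\tilde s\sim\nu_{\pi_t}$ and $\tilde a\sim\pi_t(\cdot|\tilde s)$. Let $\mathbf e_{s,a_i}$ denote the coordinate vectors. Each agent sets
\begin{equation}\label{eq:actor}
\pi_{i,t+1}=P_{\Pi_i}\big(\pi_{i,t}+\alpha_t\hat g_{i,t}\big),\qquad
\hat g_{i,t}=\frac{\bar f_{i,t}(\tilde s,\tilde a)}{\pi_{i,t}(\tilde a_i|\tilde s)}\,\mathbf e_{\tilde s,\tilde a_i}.
\end{equation}
The two steps run in a single loop, and the critics are never restarted.

\section{Global convergence of distributed critic step}\label{sec:critic}
\subsection{Preliminary results}
\begin{assumption}\label{as:steps}
The step sizes are $\eta_t=\eta_0(t+1)^{-\tau}$ and $\alpha_t=\alpha_0(t+1)^{-\tau_a}$, with $\eta_0,\alpha_0>0$ and $1/2\le\tau<\tau_a<1$. Moreover,
\[
R\ge\frac{2R_0}{(1-\gamma)\sqrt{\varsigma_{\min}}},\qquad 4cR\eta_0\le\lambda .
\]
\end{assumption}

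\begin{assumption}\label{as:init}
One of the following holds.

(P) $B<\infty$. For every $j$ and $x\in\mathcal X_j$, block $j$ has two neurons $l$ with opposite signs $b_{jl}(0)$ such that $W_{jl}(0)^\top x>\rho$ and $W_{jl}(0)^\top x'<-\rho$ for all $x'\in\mathcal X_j\setminus\{x\}$.

(U) $B=\infty$, $\tau>1/2$, and each $\mathcal X_j$ is orthonormal. For every $j$ and $x\in\mathcal X_j$, block $j$ has a neuron $l$ such that $W_{jl}(0)^\top x>1$ and $W_{jl}(0)^\top x'<0$ for all $x'\in\mathcal X_j\setminus\{x\}$.
\end{assumption}

Nothing is assumed about the remaining neurons. Case (U) shows that the results do not come from projecting one layer and not the other.

\begin{remark}\label{rem:width}
Call the features \emph{separable} if, for every $j$ and $x\in\mathcal X_j$, some $w$ satisfies $w^\top x>0>w^\top x'$ for all $x'\in\mathcal X_j\setminus\{x\}$. Linearly independent features are separable. So are features $x=(\psi,1)/\sqrt2$ with $\|\psi\|=1$, which amount to giving the neurons biases: take $w=(\psi,-u)$ with $u<1$ close to $1$.

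For separable features, each condition on $W_{jl}(0)$ in Assumption~\ref{as:init} defines a nonempty open set. Let $p_0>0$ be the smallest measure of these sets under $N(0,I_d/d)$. With independent Gaussian hidden weights and uniform signs, the required neurons exist with probability at least $1-2\sum_j|\mathcal X_j|(1-p_0/2)^m$. The condition $4cR\eta_0\le\lambda$ also holds for all large $m$. Note that $p_0$ can be exponentially small in $|\mathcal X_j|$ and in $\rho^2d$.
\end{remark}

\begin{assumption}\label{as:coalition}
There is a partition $\mathcal C$ of $\mathcal N$ into \emph{coalitions} with the following properties.

(i) Every coalition with at least two agents is $\kappa_+$-connected, for some $\kappa_+\in(2(1-\tau),1]$.

(ii) The number $K_T$ of steps $t<T$ at which an edge between different coalitions is active is $O(T^{\kappa_-})$, for some $0\le\kappa_-<2(1-\tau)$.
\end{assumption}

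We write $G(i)$ for the coalition of agent $i$. Suppose, for example, that each link $e$ of an undirected graph is active at its own rate $\kappa_e\ne2(1-\tau)$. By~\eqref{eq:rate}, Assumption~\ref{as:coalition} then holds, and the coalitions are the connected components of the links with $\kappa_e>2(1-\tau)$.

The next three lemmas hold on every sample path.

\begin{lemma}\label{lem:energy}
Suppose Assumptions~\ref{as:weights}--\ref{as:init} hold. Then $|\delta_{i,t}|\le2R$, and

(i) $\|b_i(t)\|^2+\|W_i(t)\|^2\le C(t+1)^{1-\tau}$;

(ii) $\sum_{t<T}\eta_t\sum_i\delta_{i,t}f_{i,t}(z_t)\le CT^{1-\tau-\epsilon}$ for some $\epsilon>0$.
\end{lemma}

\begin{lemma}\label{lem:consensus}
Suppose Assumptions~\ref{as:weights}--\ref{as:init} hold, and let $G$ be $\kappa$-connected. There is a constant $C_1$ such that the following holds for all large $t$, with $L_t=\lceil C_1t^{1-\kappa}\log t\rceil$. If no edge between $G$ and its complement is active during $[t-L_t,t)$, then for all $i,k\in G$,
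\begin{align}
\|b_i(t)-b_k(t)\|+\|W_i(t)-W_k(t)\|&\le Ct^{\frac32(1-\tau)-\kappa}\log t,\label{eq:parcons}\\
\|f_{i,t}-f_{k,t}\|_\infty&\le Ct^{2(1-\tau)-\kappa}\log t.\label{eq:funcons}
\end{align}
Under Assumption~\ref{as:coalition}, the sequence $\dis_t=\max_{G\in\mathcal C}\max_{i,k\in G}\|\bar f_{i,t}-\bar f_{k,t}\|_\infty$ is negligible.
\end{lemma}

Lemma~\ref{lem:consensus} says that fast links enforce agreement. The next lemma says that slow links cannot keep a coalition away from its own Bellman equation.

\begin{lemma}\label{lem:balance}
Suppose Assumptions~\ref{as:weights}--\ref{as:init} hold. Let $\mathcal C$ be any partition of $\mathcal N$, and let $K_T$ count the steps $t<T$ at which an edge between different parts is active. For every $G\in\mathcal C$, every indicator $\chi=\chi_{j,x}$, all numbers $y_t\in[-1,1]$ and all $T\ge2$,
\begin{equation}\label{eq:balance}
\Big|\sum_{t<T}\eta_ty_t\,\chi(z_t)\sum_{i\in G}\delta_{i,t}\Big|
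\le C\log T\,\Big(\sqrt{K_T}+T^{\frac34(1-\tau)}+\sum_{t<T-1}|y_{t+1}-y_t|\Big).
\end{equation}
\end{lemma}

The square root in~\eqref{eq:balance} produces the threshold. A persistent TD error would make the left side of order $T^{1-\tau}$, and this requires $K_T$ to be of order $T^{2(1-\tau)}$, up to logarithms.

\subsection{Global convergence in distributed critic step}
\begin{theorem}\label{thm:critic}
Suppose Assumptions~\ref{as:weights}--\ref{as:coalition} hold. Let $\pi_t\in\Pi$ be any $\mathscr H_t$-measurable policies with $\|\pi_{t+1}-\pi_t\|\le C\alpha_t$. Then the critics~\eqref{eq:critic} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\E\max_i\big\|\bar f_{i,t}-q^{\pi_t}_{G(i)}\big\|_\infty^2=O(T^{-\epsilon})
\end{equation}
for some $\epsilon>0$ that depends only on $\tau,\tau_a,\kappa_-,\kappa_+$. The same average without the expectation tends to zero almost surely.
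\end{theorem}

\begin{IEEEproof}
Write $q_{G,t}$, $M_t$ and $\langle\cdot,\cdot\rangle_t$ for the objects associated with $\pi_t$. We bound the quantity
\[
X_t=\sum_i\delta_{i,t}\big(f_{i,t}(z_t)-q_{G(i),t}(z_t)\big)
\]
from above along every path, and from below in expectation.

For the upper bound, choose a basis of $\mathcal F$ among the indicators $\chi_{j,x}$. By Lemma~\ref{lem:fixed}, the coefficients of $q_{G,t}$ in this basis are bounded and change by at most $C\alpha_t$ per step. Applying Lemma~\ref{lem:balance} to each coefficient and each coalition gives
\[
\Big|\sum_{t<T}\eta_t\sum_i\delta_{i,t}\,q_{G(i),t}(z_t)\Big|\le C\log T\,\big(T^{\kappa_-/2}+T^{\frac34(1-\tau)}+T^{1-\tau_a}\big).
\]
All three exponents are smaller than $1-\tau$. Together with Lemma~\ref{lem:energy}(ii), this yields
\begin{equation}\label{eq:upper}
\sum_{t<T}\eta_tX_t\le CT^{1-\tau-\epsilon}
\end{equation}
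for some $\epsilon>0$.

For the lower bound, note that $f_{i,t}-q_{G(i),t}\in\mathcal F$. The fixed point equation~\eqref{eq:fixed} for the single agent $i$ therefore gives
\begin{align}
\E[X_t|\mathscr H_t]&=\sum_i\big\langle f_{i,t}-q_{G(i),t},\,M_t\bar f_{i,t}-(1-\gamma)r_i\big\rangle_t\notag\\
&=\sum_i\big\langle f_{i,t}-q_{G(i),t},\,M_t(\bar f_{i,t}-q_{i,t})\big\rangle_t.\label{eq:cond}
\end{align}
At a point where $f_{i,t}>R$, Assumption~\ref{as:steps} gives
\[
M_t(\bar f_{i,t}-q_{i,t})\ge(1-\gamma)R-2\|q_{i,t}\|_\infty\ge0 .
\]
The opposite sign holds where $f_{i,t}<-R$. So replacing $f_{i,t}$ by $\bar f_{i,t}$ in the first argument of~\eqref{eq:cond} does not increase the expression.

Fix one agent $i_G$ in each coalition. Since $\sum_{i\in G}(q_{G,t}-q_{i,t})=0$, we obtain
\begin{align*}
\E[X_t|\mathscr H_t]&\ge\sum_i\big\langle\bar f_{i,t}-q_{G(i),t},\,M_t(\bar f_{i,t}-q_{G(i),t})\big\rangle_t
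+\sum_{G\in\mathcal C}\sum_{i\in G}\big\langle\bar f_{i,t}-\bar f_{i_G,t},\,M_t(q_{G,t}-q_{i,t})\big\rangle_t\\
&\ge(1-\gamma)\varsigma_{\min}\max_i\|\bar f_{i,t}-q_{G(i),t}\|_\infty^2-C\,\dis_t ,
\end{align*}
where the last step uses Lemma~\ref{lem:fixed}(i). Multiply by $\eta_t$, sum over $t<T$ and take expectations. By~\eqref{eq:upper}, Lemma~\ref{lem:consensus} and Fact~\ref{fact}, the squared error is negligible. Fact~\ref{fact} also gives the almost sure statement.
\end{IEEEproof}

Theorem~\ref{thm:critic} applies to a fixed policy and to the actor~\eqref{eq:actor}. It also applies to any other actor, neural or not, that stays in $\Pi$ and moves by $O(\alpha_t)$ per step. The case in which all links have the same rate deserves a separate statement.

\begin{corollary}\label{cor:uniform}
Suppose Assumptions~\ref{as:weights}--\ref{as:init} hold, and let the policies be as in Theorem~\ref{thm:critic}. Let communication rounds occur at rate $\kappa\in(0,1]$, and let the graphs of successive rounds be uniformly strongly connected.

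(i) If $\kappa>2(1-\tau)$, every critic converges in the sense of~\eqref{eq:main} to the team fixed point $q_{\mathcal N}^{\pi_t}$.

(ii) If $\kappa<2(1-\tau)$, critic $i$ converges in the same sense to its private fixed point $q_i^{\pi_t}$.

(iii) If $\kappa>\frac32(1-\tau)$, then $\|b_i(t)-b_k(t)\|+\|W_i(t)-W_k(t)\|\to0$ for all $i,k$ on every sample path.
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:rate}, $\mathcal N$ is $\kappa$-connected. Apply Theorem~\ref{thm:critic} with a single coalition for (i), and with singletons for (ii). Part (iii) is~\eqref{eq:parcons} with $G=\mathcal N$.
\end{IEEEproof}

Parts (ii) and (iii) overlap. In that range the agents hold almost the same network, and each of them still evaluates only its own reward. The reason is that the weights grow without bound and amplify a vanishing difference between the agents. Indeed, if the weights stay bounded, the proof of Lemma~\ref{lem:consensus} gives $\|f_{i,t}-f_{k,t}\|_\infty=O(t^{1-\tau-\kappa}\log t)$. This covers frozen output weights with $B<\infty$, for which $\kappa>1-\tau$ suffices for agreement.

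\begin{remark}
For the exponent $\tau=1/2$ used in~\cite{Dai25}, part (ii) applies to every $\kappa<1$. Communicating at every step with $\tau=1/2$ lies exactly on the threshold, which is not covered here. The threshold is a property of parameter averaging and not an information-theoretic limit. Since $N^{-1}\sum_iq^\pi_{G(i)}=q^\pi_{\mathcal N}$, the average of the critics' \emph{values} converges to the team fixed point for every partition in Theorem~\ref{thm:critic}.
\end{remark}

\section{Global convergence of distributed neural policy gradient algorithm}\label{sec:actor}
In the \emph{coalition game}, agent $i$ chooses $\pi_i\in\Pi_i$ and receives $J_{G(i)}(\pi)$. We measure the gain from deviations by one agent and by a whole coalition:
\begin{align*}
\Gap(\pi)&=\max_i\max_{\pi_i'\in\Pi_i}\big[J_{G(i)}(\pi_i',\pi_{-i})-J_{G(i)}(\pi)\big],\\
\Gap^+(\pi)&=\max_{G\in\mathcal C}\ \max_{\pi_G'\in\prod_{i\in G}\Pi_i}\big[J_G(\pi_G',\pi_{-G})-J_G(\pi)\big].
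\end{align*}

\begin{definition}
The coalition game \emph{has a potential} if there are a function $\Phi$ on $\Pi$ and weights $\omega_i>0$ such that, for all $i$, $\pi$ and $\pi_i'$,
\[
J_{G(i)}(\pi_i',\pi_{-i})-J_{G(i)}(\pi)=\omega_i\big[\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\big].
\]
A function on $\mathcal Z$ is \emph{additive} if it has the form $\sum_jh_j(s,a_j)$.
\end{definition}

\begin{theorem}\label{thm:actor}
Suppose Assumptions~\ref{as:weights}--\ref{as:coalition} hold and each $\phi_j(z)$ determines $(s,a_j)$. Run~\eqref{eq:critic} and~\eqref{eq:actor} together.

(i) Almost surely, if $\pi_t$ converges, then its limit $\pi_\infty$ satisfies $\Gap(\pi_\infty)=0$.

(ii) If the coalition game has a potential, then $\frac1T\sum_{t<T}\E\,\Gap(\pi_t)=O(T^{-\epsilon})$ for some $\epsilon>0$.

(iii) If $Q_G^\pi$ is additive for all $G\in\mathcal C$ and $\pi\in\Pi$, then (i) and (ii) hold with $\Gap^+$ in place of $\Gap$.
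\end{theorem}

\begin{IEEEproof}
Write $g_i=g_i^{G(i)}$ and
\[
\Upsilon(\pi)=\sum_i\max_{\pi_i'\in\Pi_i}g_i(\pi)^\top(\pi_i'-\pi_i).
\]
We first show that $\Upsilon$ controls the gaps. Let
\[
m_i(s)=\max_{\pi_i'\in\Pi_i}\sum_{a_i}\big(\pi_i'(a_i|s)-\pi_i(a_i|s)\big)\E_\pi[Q^\pi_{G(i)}\,|\,s,a_i]\ \ge0 .
\]
Since $\Pi_i$ is a product over states, $\Upsilon(\pi)=\sum_{i,s}\nu_\pi(s)m_i(s)$. When agent $i$ deviates alone, the bracket in~\eqref{eq:pdl} is at most $m_i(s)$. When $G$ deviates and $Q_G^\pi$ is additive, it is at most $\sum_{i\in G}m_i(s)$. Hence
\begin{equation}\label{eq:dom}
\Gap(\pi)\le\frac{\Upsilon(\pi)}{(1-\gamma)\nu_{\min}},
\end{equation}
and under the hypothesis of (iii) the same bound holds for $\Gap^+$. It remains to prove (i) and (ii) for $\Upsilon$.

Since $\|\hat g_{i,t}\|\le R/\mu$, Theorem~\ref{thm:critic} applies. The $(s,a_i)$ entry of $\E[\hat g_{i,t}|\mathscr H_t]$ is $\nu_{\pi_t}(s)\E_{\pi_t}[\bar f_{i,t}\,|\,s,a_i]$. By Lemma~\ref{lem:fixed}(ii), Theorem~\ref{thm:critic} and Fact~\ref{fact}, the bias
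\[
\mathrm{bias}_t=\sum_i\big\|\E[\hat g_{i,t}|\mathscr H_t]-g_i(\pi_t)\big\|
\]
is negligible. Note also that $\sum_t\alpha_t^2<\infty$.

For (i), fix a vertex $\pi_i'$ of $\Pi_i$. Expanding $\|\pi_{i,t+1}-\pi_i'\|^2$ and using that the projection is nonexpansive gives
\[
\sum_{t<T}\alpha_t\,\hat g_{i,t}^\top(\pi_i'-\pi_{i,t})\le C .
\]
The martingale part of this sum is bounded in $L^2$, so it converges almost surely. By Fact~\ref{fact}, the bias contributes $o(\sum_{t<T}\alpha_t)$ almost surely. Therefore
\[
\limsup_{T\to\infty}\frac{\sum_{t<T}\alpha_t\,g_i(\pi_t)^\top(\pi_i'-\pi_{i,t})}{\sum_{t<T}\alpha_t}\le0
\]
almost surely, for all $i$ and all of the finitely many vertices. If $\pi_t\to\pi_\infty$, continuity gives $\Upsilon(\pi_\infty)=0$.

For (ii), we use the Moreau envelope argument of~\cite{Davis19}. Define $\langle x,y\rangle_*=\sum_ix_i^\top y_i/((1-\gamma)\omega_i)$. Changing one agent at a time writes $\Phi$ as a combination of the functions $J_G$, so $\Phi$ is smooth. Its derivative at $\pi$ in the direction $\pi'-\pi$ is $\langle g(\pi),\pi'-\pi\rangle_*$. Choose $\beta>0$ with
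\[
\big|\Phi(\pi')-\Phi(\pi)-\langle g(\pi),\pi'-\pi\rangle_*\big|\le\tfrac\beta2\|\pi'-\pi\|_*^2\qquad\text{on }\Pi .
\]
Let $\Phi_\beta(\pi)=\max_{\pi'\in\Pi}\{\Phi(\pi')-\beta\|\pi'-\pi\|_*^2\}$, and let $\hat\pi_t$ be the maximizer for $\pi=\pi_t$. The projection in~\eqref{eq:actor} acts agent by agent, so it is nonexpansive for $\|\cdot\|_*$. Thus
\begin{align*}
\Phi_\beta(\pi_{t+1})&\ge\Phi(\hat\pi_t)-\beta\|\hat\pi_t-\pi_t-\alpha_t\hat g_t\|_*^2\\
&\ge\Phi_\beta(\pi_t)+2\beta\alpha_t\langle\hat g_t,\hat\pi_t-\pi_t\rangle_*-C\alpha_t^2 .
\end{align*}
From $\Phi(\hat\pi_t)-\Phi(\pi_t)\ge\beta\|\hat\pi_t-\pi_t\|_*^2$ we get $\langle g(\pi_t),\hat\pi_t-\pi_t\rangle_*\ge\frac\beta2\|\hat\pi_t-\pi_t\|_*^2$. Taking expectations and summing gives
\[
\sum_{t<T}\alpha_t\,\E\|\hat\pi_t-\pi_t\|_*^2\le C+C\sum_{t<T}\alpha_t\,\E\,\mathrm{bias}_t .
\]
By Fact~\ref{fact}, $\|\hat\pi_t-\pi_t\|_*$ is negligible. Finally, optimality of $\hat\pi_t$ gives $\langle g(\hat\pi_t),\pi'-\hat\pi_t\rangle_*\le C\|\hat\pi_t-\pi_t\|_*$ for all $\pi'\in\Pi$. Since $g$ is bounded and Lipschitz, $\Upsilon(\pi_t)\le C\|\hat\pi_t-\pi_t\|_*$. Together with~\eqref{eq:dom}, this completes the proof.
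\end{IEEEproof}

With a single coalition, $J$ itself is a potential and $\Gap^+(\pi)=\max_\Pi J-J(\pi)$. This gives the following global guarantee.

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:actor}, suppose that $\mathcal C=\{\mathcal N\}$ and that $Q_{\mathcal N}^\pi$ is additive for all $\pi\in\Pi$. Then, for some $\epsilon>0$,
\[
\frac1T\sum_{t<T}\E\Big[\max_{\pi\in\Pi}J(\pi)-J(\pi_t)\Big]=O(T^{-\epsilon}).
\]
\end{corollary}

The network of~\cite{Dai25} represents only additive functions. Additivity holds for every policy when the rewards and the transition probabilities are additive; see~\cite{Dou22}. Corollary~\ref{cor:global} covers every uniformly strongly connected network when $\tau>1/2$. It holds at a fixed width and leaves no residual error.

\section{Example}\label{sec:example}
Consider a public goods problem with one state, $N\ge2$ agents, actions $a_i\in\{0,1\}$, one-hot features $\phi_j(a_j)$, and rewards
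\[
r_i(a)=\frac2{N-1}\sum_{k\ne i}a_k-a_i .
\]
All $Q$-functions are additive, and $J(\pi)=N^{-1}\sum_i\pi_i(1)$. If agent $i$ belongs to a coalition of size $n$, the coefficient of $a_i$ in the coalition reward is
\[
d_i=\frac1n\Big(\frac{2(n-1)}{N-1}-1\Big).
\]
So $\Phi(\pi)=\sum_id_i\pi_i(1)$ is a potential for every partition. Under Assumptions~\ref{as:weights}--\ref{as:coalition}, Theorem~\ref{thm:actor}(ii) shows that $\pi_{i,t}(1)$ converges in time average to $1-\mu$ if $n>(N+1)/2$, and to $\mu$ if $n<(N+1)/2$.

Now take $\tau=0.6$ and let the whole network communicate at rate $\kappa$, as in Corollary~\ref{cor:uniform}. For $\kappa=0.9$, the algorithm converges to the best policy in $\Pi$. For $\kappa=0.7$, it converges to the worst. In both cases the critic parameters of all agents reach consensus.

\section{Conclusions}\label{sec:conclusion}
For wide two-layer critics with trained output weights, parameter averaging makes agents cooperate only across links whose number of uses exceeds the square of the accumulated step size. Away from this threshold, and under the stated assumptions, the critics converge in time average to coalition values and the actors play the resulting game. The behavior exactly at the threshold is not settled here. Neither are last-iterate convergence, Markovian sampling, deeper critics, or widths that are polynomial in the number of feature vectors.

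\appendix
\subsection{Proof of Lemma~\ref{lem:fixed}}
For (i), stationarity and Jensen's inequality give $\|\mathcal P_\pi h\|_\pi\le\|h\|_\pi$, and hence $\langle h,M_\pi h\rangle_\pi\ge(1-\gamma)\|h\|_\pi^2$. In a fixed basis of $\mathcal F$, equation~\eqref{eq:fixed} is therefore a linear system that is uniformly invertible on $\Pi$ and has Lipschitz coefficients. Its solution is unique, Lipschitz in $\pi$, and linear in the reward. Taking $h=q_G^\pi$ gives $\|q_G^\pi\|_\pi\le R_0$, which implies the uniform bound. The last claim follows from $M_\pi Q_G^\pi=(1-\gamma)r_G$.

For (ii), put $v(s)=\E_\pi[q_G^\pi\,|\,s]$. The indicator of each value of $(s,a_j)$ lies in $\mathcal F$, so~\eqref{eq:fixed} gives
\[
\E_\pi[q_G^\pi\,|\,s,a_j]=\E_\pi\Big[(1-\gamma)r_G(z)+\gamma\sum_{s'}\mathcal P(s'|z)v(s')\,\Big|\,s,a_j\Big].
\]
Averaging over $a_j$ shows that $v$ solves the Bellman equation, so $v(s)=\E_\pi[Q_G^\pi\,|\,s]$. The expression inside the expectation on the right is then $Q_G^\pi(z)$.

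\subsection{Proof of Lemma~\ref{lem:energy}}
The bound $|\delta_{i,t}|\le2R$ follows from $R_0\le R$. Let $G_i^b=\delta_{i,t}\nabla_b\widehat Q$ and $G_i^W=\delta_{i,t}\nabla_W\widehat Q$ be the semigradients in~\eqref{eq:critic}. The features are unit vectors and ReLU is homogeneous, so
\begin{equation}\label{eq:hom}
\|G_i^b\|\le2cR\|W_i\|,\qquad\|G_i^W\|\le2cR\|b_i\|,\qquad b_i^\top G_i^b=W_i^\top G_i^W=\delta_{i,t}f_{i,t}(z_t).
\end{equation}
If $f_{i,t}(z_t)>R$, then $\delta_{i,t}\ge(1-\gamma)(R-R_0)\ge0$, and symmetrically if $f_{i,t}(z_t)<-R$. Hence $\delta_{i,t}f_{i,t}(z_t)\ge-2R^2$ in all cases.

Write $A=A(t)=\lambda I+(1-\lambda)A'$. The matrix $A'$ is doubly stochastic and hence nonexpansive. For vectors $x$ stacked over the agents, it follows that $\|Ax\|^2\le\|x\|^2-\frac\lambda{1-\lambda}\|x-Ax\|^2$. Young's inequality then gives, for every $y$,
\begin{equation}\label{eq:step}
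\|Ax-\eta y\|^2\le\|x\|^2-2\eta\,x^\top y+\eta^2\|y\|^2/\lambda .
\end{equation}
Applied to the output weights, this is
\begin{equation}\label{eq:benergy}
\|b(t+1)\|^2\le\|b(t)\|^2-2\eta_t\sum_i\delta_{i,t}f_{i,t}(z_t)+C\eta_t^2\|W(t)\|^2 .
\end{equation}

In case (P), $\|W(t)\|\le C$. So $\|b(t+1)\|^2\le\|b(t)\|^2+C\eta_t$, which gives (i). In case (U), inequality~\eqref{eq:step} also applies to $W$. The total $E_t=\|b(t)\|^2+\|W(t)\|^2$ then satisfies $E_{t+1}\le(1+C\eta_t^2)E_t+C\eta_t$. This gives (i) because $\sum_t\eta_t^2<\infty$.

For (ii), sum~\eqref{eq:benergy} over $t<T$. The remainder $\sum_{t<T}\eta_t^2\|W(t)\|^2$ is $O(\log T)$ in case (P). In case (U) it is $O(\log T+T^{2-3\tau})$, and $2-3\tau<1-\tau$.

\subsection{Proof of Lemma~\ref{lem:consensus}}
While no edge joins $G$ to its complement, the restriction of $A(t)$ to $G$ is doubly stochastic. We first recall why each connectivity window contracts the disagreement by a factor that does not depend on its length~\cite{Nedic09}.

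For a doubly stochastic $U$, the decrease $\|x\|^2-\|Ux\|^2$ is the sum of the variances of $x$ under the rows of $U$. Let $x\in\mathbb R^G$ have mean zero at the start of a window. Two consecutive sorted entries of $x$ differ by at least $\|x\|N^{-3/2}$. Split the agents at this gap. The two groups stay at least this far apart until an edge first joins them, which happens within the window. At that step some row gives weight at least $\lambda$ to each group, so its variance is at least $\lambda^2\|x\|^2/N^3$. Thus each window multiplies $\|x\|^2$ by at most $1-\lambda^2/N^3$.

Choose $C_1$ so large that $[t-L_t,t)$ contains enough disjoint windows to contract the norm by the factor $1/t$. For large $t$ we have $L_t\le t/2$. The averaged hidden weights lie in $S_B$, and the projection is nonexpansive. By~\eqref{eq:hom} and Lemma~\ref{lem:energy}(i), each step in the interval therefore differs from pure averaging by at most $C\eta_tt^{(1-\tau)/2}$. The parameter disagreement in $G$ at time $t$ is at most
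\[
Ct^{(1-\tau)/2}\big(t^{-1}+L_t\eta_t\big),
\]
which gives~\eqref{eq:parcons}. Inequality~\eqref{eq:funcons} follows from Lemma~\ref{lem:energy}(i) and
\[
\|f_{i,t}-f_{k,t}\|_\infty\le c\big(\|b_i-b_k\|\,\|W_i\|+\|b_k\|\,\|W_i-W_k\|\big).
\]

For the last claim we may assume that some coalition has two agents, since otherwise $\dis_t=0$. Take $\kappa=\kappa_+$. Apart from finitely many initial times, the hypothesis of~\eqref{eq:funcons} fails for at most $K_TL_T=O(T^{1+\kappa_--\kappa_+}\log T)$ times $t<T$. At those times $\dis_t\le2R$. At the others $\dis_t\le Ct^{2(1-\tau)-\kappa_+}\log t$. Both contributions are negligible.

\subsection{Proof of Lemma~\ref{lem:balance}}
Fix $j$ and $x$, and put $e_i(t)=c\,\eta_t\chi_{j,x}(z_t)\delta_{i,t}$. By Assumption~\ref{as:steps}, $|e_i(t)|\le2cR\eta_t\le\lambda/2$. The proof extracts a positive linear system from the weights, and then shows that averaging has a total budget of order $\log T$ in this system.

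\emph{Step 1: a positive linear system.} Consider case (P). Let $l$ and $l'$ be the two neurons of Assumption~\ref{as:init}, with $b_{jl}(0)=1$ and $b_{jl'}(0)=-1$. We drop the index $j$. The weights stay in $S_B$, so for every agent and at all times these neurons are active on $x$ and on no other feature vector.

Put $h_{i,l}=W_{i,l}^\top x$, and define $h_{i,l'}$ likewise. Choose $\vartheta\in(0,1)$ with $\vartheta h_l(0)=(1-\vartheta)h_{l'}(0)$, and define
\[
u_i=\vartheta b_{i,l}-(1-\vartheta)b_{i,l'},\qquad v_i=\vartheta h_{i,l}-(1-\vartheta)h_{i,l'} .
\]
Then $u_i(0)=1$ and $v_i(0)=0$. The projection multiplies the displacement of the whole block by one factor $s_i(t)\in(0,1]$. Since $v_i(0)=0$, the update~\eqref{eq:critic} gives
\[
u_i(t+1)=(A(t)u)_i-e_iv_i,\qquad v_i(t+1)=s_i\big((A(t)v)_i-e_iu_i\big).
\]
The averaged weights lie in $S_B$, so~\eqref{eq:hom} and Lemma~\ref{lem:energy}(i) give
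\[
1-s_i(t)\le\eta_t\|G_i^W\|/\rho\le C\eta_t(t+1)^{(1-\tau)/2}.
\]

Let $\Psi\in\mathbb R^{2N}$ have the entries $\Psi_{(i,\pm)}=u_i\pm v_i$, and put $w_{(i,\pm)}=\mp e_i$. Then
\begin{equation}\label{eq:system}
\Psi(t+1)=U_t'\big(U_t+\mathrm{diag}(w(t))\big)\Psi(t),\qquad\sum_kw_k(t)=0 .
\end{equation}
Here $U_t$ consists of two diagonal copies of $A(t)$, one for each sign. The matrix $U_t'$ mixes the entries $(i,+)$ and $(i,-)$, with off-diagonal weight $(1-s_i)/2$. Both matrices are doubly stochastic with diagonal entries at least $\lambda$. The largest off-diagonal weight $\theta_t$ of $U_t'$ satisfies
\begin{equation}\label{eq:theta}
\sum_{t<T}\theta_t\le CT^{\frac32(1-\tau)} .
\end{equation}
Since $\Psi(0)>0$ and $|w_k|\le\lambda/2$, the vector $\Psi(t)$ stays positive.

In case (U), take the neuron $l$ of Assumption~\ref{as:init} and put $\Psi_{(i,\pm)}=h_{i,l}\pm b_{i,l}$. This vector is positive at time $0$. While the neuron is active on $x$ only, \eqref{eq:system} holds with $U_t'=I$. So $\Psi$ stays positive, and hence $h_{i,l}>0$. The hidden weights of the neuron move only along $x$, so by orthogonality it stays inactive on the other feature vectors. By induction,~\eqref{eq:system} holds for all $t$.

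In both cases, Lemma~\ref{lem:energy}(i) shows that $\ell_k(t)=\log\Psi_k(t)$ is at most $C\log T$ for $t\le T$.

\emph{Step 2: one averaging step.} Let $U$ be doubly stochastic with $U_{kk}\ge\max\{\lambda,1-\theta\}$, and let $\Psi>0$. Define
\[
\Gamma_k=\log\frac{(U\Psi)_k}{\Psi_k},\qquad H_k=e^{-\Gamma_k}-1,\qquad\Delta=\sum_k\Gamma_k .
\]
We claim that
\begin{equation}\label{eq:onestep}
\Delta\ge0,\qquad\|H\|^2\le\frac\Delta{2\lambda^2},\qquad|\Gamma_k|\le\frac2\lambda\big(\sqrt{\theta\Delta}+\Delta\big).
\end{equation}
Let $\tilde U_{kn}=U_{kn}\Psi_n/(U\Psi)_k$, and let $\Delta_k$ be the Kullback--Leibler divergence
\[
\Delta_k=\sum_nU_{kn}\log\frac{U_{kn}}{\tilde U_{kn}}=\log(U\Psi)_k-\sum_nU_{kn}\log\Psi_n\ \ge0 .
\]
The columns of $U$ sum to one, so $\sum_k\Delta_k=\Delta$. This proves the first claim. Since $\tilde U_{kk}-U_{kk}=U_{kk}H_k$, Pinsker's inequality gives $\Delta_k\ge2\lambda^2H_k^2$, which proves the second.

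For the third, the divergence dominates the squared Hellinger distance, so $\Delta_k\ge\big(\sqrt{1-\tilde U_{kk}}-\sqrt{1-U_{kk}}\big)^2$. Therefore
\[
\lambda|H_k|\le|\tilde U_{kk}-U_{kk}|\le\sqrt{\Delta_k}\big(2\sqrt\theta+\sqrt{\Delta_k}\big).
\]
Moreover $\Delta_k=\sum_nU_{kn}\varphi(\tilde U_{kn}/U_{kn})$, where $\varphi(y)=y-1-\log y\ge0$ and the sum is over the support of the row. Keeping only $n=k$ gives $0\le H_k+\Gamma_k\le\Delta_k/\lambda$. The last two bounds prove the third claim.

\emph{Step 3: the budget.} Let $\Gamma(t),H(t),\Delta_t$ be the quantities of Step 2 for $U_t$ and $\Psi(t)$. Let $\Gamma'(t),\Delta_t'$ be those for $U_t'$ and the vector on which it acts in~\eqref{eq:system}. We have
\[
(U_t\Psi)_k+w_k\Psi_k=(U_t\Psi)_k\big(1+w_k(1+H_k)\big),
\]
and $|w_k(1+H_k)|\le1/2$ because $1+H_k\le1/\lambda$. Taking logarithms in~\eqref{eq:system} gives
\begin{equation}\label{eq:log}
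\ell_k(t+1)-\ell_k(t)=w_k(t)+\Gamma_k(t)+\Gamma_k'(t)+\varrho_k(t),
\end{equation}
where $\varrho_k=\log(1+w_k(1+H_k))-w_k$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, the second bound in~\eqref{eq:onestep} yields
\begin{equation}\label{eq:rem}
\sum_k|\varrho_k(t)|\le\|w\|\,\|H\|+\|w\|^2/\lambda^2\le\tfrac12\Delta_t+C\eta_t^2 .
\end{equation}
Sum~\eqref{eq:log} over all $k$. The terms $w_k$ cancel, and we get
\[
\sum_k\ell_k(t+1)-\sum_k\ell_k(t)\ge\tfrac12\Delta_t+\Delta_t'-C\eta_t^2 .
\]
Now $\sum_{t<T}\eta_t^2\le C\log T$, and every $\ell_k(t)$ is at most $C\log T$. It follows that
\begin{equation}\label{eq:budget}
\sum_{t<T}(\Delta_t+\Delta_t')\le C\log T,\qquad\max_k\max_{t\le T}|\ell_k(t)|\le C\log T .
\end{equation}

\emph{Step 4: the flow out of a coalition.} Put $\Lambda_t=\sum_{i\in G}\ell_{(i,+)}(t)$. Summing~\eqref{eq:log} over the indices $(i,+)$ with $i\in G$ gives
\begin{equation}\label{eq:flow}
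\sum_{i\in G}e_i(t)=\Lambda_t-\Lambda_{t+1}+F_t,\qquad F_t=\sum_{i\in G}\big(\Gamma_{(i,+)}+\Gamma'_{(i,+)}+\varrho_{(i,+)}\big)(t).
\end{equation}
At a step with no active edge between different parts, $U_t$ is block diagonal, and these indices form one block. By Step 2, the sum of $\Gamma_k$ over each block is nonnegative, so $\sum_{i\in G}\Gamma_{(i,+)}\in[0,\Delta_t]$. At each of the other $K_T$ steps, \eqref{eq:onestep} with $\theta=1$ bounds the absolute value of this sum by $C(\sqrt{\Delta_t}+\Delta_t)$. At every step, $|\Gamma_k'|\le C(\sqrt{\theta_t\Delta_t'}+\Delta_t')$.

The Cauchy--Schwarz inequality, together with~\eqref{eq:theta}, \eqref{eq:rem} and~\eqref{eq:budget}, now gives
\[
\sum_{t<T}|F_t|\le C\Big(\log T+\sqrt{K_T\log T}+T^{\frac34(1-\tau)}\sqrt{\log T}\Big).
\]
Finally, summation by parts and~\eqref{eq:budget} give
\[
\Big|\sum_{t<T}y_t(\Lambda_t-\Lambda_{t+1})\Big|\le C\log T\,\Big(2+\sum_{t<T-1}|y_{t+1}-y_t|\Big).
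\]
Multiplying~\eqref{eq:flow} by $y_t/c$ and summing over $t<T$ proves~\eqref{eq:balance}.

\end{document}
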